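\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\usepackage[margin=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{On the Uniform Null Controllability of Mirror-Symmetric\\
Particulate Composites in Dimension Three,\\ with Controls near the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the heat equation in a bounded domain of $\R^3$ with a rapidly oscillating, periodic, piecewise constant scalar conductivity. The inclusions lie inside the period cell, which is symmetric about one of its midplanes. Their boundaries are smooth and have finite order of contact with straight lines, as all compact analytic surfaces do. The contrast is arbitrary. The control acts in a neighbourhood of the whole boundary of the domain.

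Under these assumptions we prove null controllability in any time, by bounded controls whose cost is independent of the period. We deduce that the norm-optimal and time-optimal null controls are bang-bang and converge to those of the homogenized equation. The main step is a spectral inequality, uniform in the period and valid at all frequencies. It comes from a quantitative bound on the flatness of the Bloch bands and from a Carleman estimate which crosses many interfaces at a small cost.
\end{abstract}

\section{Introduction}

Let $Y=(0,1)^3$ and let $\Sigma\subset Y$ be a finite union of disjoint compact connected $C^\infty$ surfaces without boundary. Let $a$ be a $\Z^3$-periodic function which is a positive constant on each component of $\R^3\setminus(\Sigma+\Z^3)$. We normalize $a=1$ on the unbounded component, and we fix $K\ge1$ with $K^{-1}\le a\le K$. We make two assumptions on this medium.
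\begin{enumerate}
\item[(H1)] No straight line has a contact of infinite order with $\Sigma$.
\item[(H2)] $a(1-y_1,y_2,y_3)=a(y_1,y_2,y_3)$ almost everywhere.
\end{enumerate}
Assumption (H1) holds if $\Sigma$ is real analytic, or if it has positive Gaussian curvature. The model example is a cubic array of balls of any conductivity.

Let $\Omega\subset\R^3$ be bounded, open and connected. No regularity of $\partial\Omega$ is required, and $\partial\Omega$ may cut the inclusions. The control region is an open set $\omega\subset\Omega$ such that
\begin{enumerate}
\item[(H3)] $\Omega\setminus\omega$ is compact.
\end{enumerate}
Thus $\omega$ can be an arbitrarily thin layer along $\partial\Omega$. For $0<\varepsilon\le1$ the state equation is
\begin{equation}\label{eq:heat}
\left\{\begin{aligned}
&\frac{\partial z}{\partial t}-\dv\Big(a\Big(\frac x\varepsilon\Big)\nabla z\Big)=\chi_\omega u&&\qquad(t>0,\ x\in\Omega),\\
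&z=0&&\qquad(t>0,\ x\in\partial\Omega),\\
&z(0,\cdot)=z^0.
\end{aligned}\right.
\end{equation}
We write $A_\varepsilon$ for the positive self-adjoint Dirichlet operator in \eqref{eq:heat}, and $\T^\varepsilon_t=\exp(-tA_\varepsilon)$. For $\varepsilon=0$ the coefficient is the constant homogenized matrix of $a$. If $A$ is a nonnegative self-adjoint operator, $E_\mu(A)$ is its spectral subspace for the interval $[0,\mu^2]$.

Our main result bounds the cost of null controls independently of the period.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)--(H3)}. There exist $\gamma\in(1,2)$, depending only on $\Sigma$, and $C>0$, depending only on $a$, $\Omega$ and $\omega$, such that the following holds for every $\varepsilon\in(0,1]$.
\begin{enumerate}
\item For every $\mu\ge1$,
\begin{equation}\label{eq:spectral}
\|f\|_{L^2(\Omega)}\le\exp(C\mu^\gamma)\|f\|_{L^1(\omega)}\qquad(f\in E_\mu(A_\varepsilon)).
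\end{equation}
\item For every $\tau>0$ and $z^0\in L^2(\Omega)$ there is a control $u$ such that the solution of \eqref{eq:heat} satisfies $z(\tau,\cdot)=0$, and
\begin{equation}\label{eq:cost}
\|u\|_{L^\infty((0,\tau)\times\omega)}\le C\exp\big(C\tau^{-\gamma/(2-\gamma)}\big)\|z^0\|_{L^2(\Omega)}.
\end{equation}
\end{enumerate}
\end{theorem}

This also gives uniformly bounded Dirichlet null controls on the whole boundary of any bounded Lipschitz domain. It suffices to apply the theorem in a larger ball, with $\omega$ outside the domain, and to take the trace of the solution.

The second result concerns optimal controls. Fix a real $z^0\in L^2(\Omega)\setminus\{0\}$. Let $N_\varepsilon(\tau)$ be the infimum of $\|u\|_{L^\infty((0,\tau)\times\omega)}$ over the real controls which steer $z^0$ to zero in time $\tau$. For $M>0$, let $\tau^*_\varepsilon(M)$ be the infimum of the times in which this can be done with $|u|\le M$.

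\begin{theorem}\label{thm:optimal}
Assume {\rm(H1)--(H3)}, and let $\tau,M>0$. For every $\varepsilon\in[0,1]$ there are a unique norm-optimal control $u^\tau_\varepsilon$ and a unique time-optimal control $u^*_\varepsilon$. They satisfy $|u^\tau_\varepsilon|=N_\varepsilon(\tau)$ and $|u^*_\varepsilon|=M$ almost everywhere on their domains. The times $\tau^*_\varepsilon(M)$ are bounded independently of $\varepsilon$, and
\[
N_\varepsilon(\tau)\longrightarrow N_0(\tau),\qquad\tau^*_\varepsilon(M)\longrightarrow\tau^*_0(M)\qquad(\varepsilon\to0).
\]
If the controls are extended by zero, then $u^\tau_\varepsilon\to u^\tau_0$ and $u^*_\varepsilon\to u^*_0$ weakly-* in $L^\infty((0,\infty)\times\omega)$ and strongly in $L^p((0,\infty)\times\omega)$ for $1\le p<\infty$.
\end{theorem}

In one space dimension, uniform null controllability was proved by L\'opez and Zuazua \cite{LZ} for a periodic density, and by Alessandrini and Escauriaza \cite{AE} for bounded measurable coefficients. B\'arcena-Petisco and Tucsnak \cite{BT} obtained the one-dimensional version of Theorem \ref{thm:optimal}. Their paper is our starting point. It shows that uniform null controllability is the property which allows the target to be a point, rather than a ball as in Tucsnak, Wang and Wu \cite{TWW}.

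In higher dimension, a fixed discontinuous conductivity is treated by the Carleman estimates of Doubova, Osses and Puel \cite{DOP}, Le Rousseau and Robbiano \cite{LRR}, and Le Rousseau and Lerner \cite{LRL}; see also C\^arstea and Wang \cite{CW}. The resulting interpolation inequalities lose a fixed H\"older exponent in each cell. Their iteration across $1/\varepsilon$ cells leads to constants which are doubly exponential in $1/\varepsilon$.

Quantitative homogenization gives uniform information at low frequencies. We mention the approximate three-ball inequalities of Kenig and Zhu \cite{KZ} and of Armstrong, Kuusi and Smart \cite{AKS}, and the results on low-frequency waves of Lin and Shen \cite{LS} and of Geng, Wang and Wang \cite{GWW}. An exact null control must also remove the wavelengths smaller than $\varepsilon$, and this requires assumptions on the cell. Indeed, for H\"older continuous matrix coefficients in $\R^3$ there can be compactly supported eigenfunctions, by an example of Filonov \cite{Fil}. We know of no published uniform null controllability result for discontinuous conductivities oscillating in three directions.

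Two estimates are new here. The first bounds the mean logarithmic potential of the Bloch eigenvalues (Proposition \ref{prop:log}). Complex quasimomenta go back to Thomas \cite{Th}, and Friedlander \cite{Fr} discovered that a mirror symmetry excludes flat bands. We need a quantitative form of this fact at high energy. We obtain it from a determinant and a subharmonicity argument, in the spirit of Craig and Simon \cite{CS}. For $\mu\ge1/\varepsilon$ it gives \eqref{eq:spectral} with $\varepsilon^2\mu^3$ in place of $\mu^\gamma$, up to logarithms. This is smaller than the dissipation rate $\mu^2$ as long as $\mu$ stays below $\varepsilon^{-2}$ by a power of $\varepsilon$.

The second is a Carleman estimate (Proposition \ref{prop:carleman}). We remove the jumps by the method of images, choosing the direction of the reflection according to the weight. The two choices meet where the gradient of the weight is tangent to the interface. There we convexify the weight, by a device modelled on Catlin's weights for domains of finite type \cite{Cat}. Up to logarithms, the outcome is the exponent $\varepsilon^{-q}+\mu^{4/3}$ for some $q<4$. Because $q<4$, the two estimates together cover all frequencies.

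The proof does not treat an arbitrary open control region, cells without symmetry, or dimensions larger than three. We do not claim that our exponent $\gamma$ is optimal.

Section \ref{sec:prelim} recalls two facts on propagation of smallness. The two new estimates are proved in Sections \ref{sec:bloch} and \ref{sec:carleman}. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, and Theorem \ref{thm:optimal} in Section \ref{sec:optimal}.

Unless otherwise indicated, norms of functions are $L^2$ norms. In Sections \ref{sec:bloch} and \ref{sec:carleman} the constants $C,c>0$ depend only on $a$ and $\Sigma$.

\section{Preliminaries on propagation of smallness}\label{sec:prelim}

Let $L=-\dv(a\nabla\,\cdot)$, acting in $L^2(\R^3)$. For an integer $R\ge1$ set $Q_R=[0,R]^3$. Fix $r\in(0,1/6)$ such that $a(x)=1$ whenever some coordinate of $x$ is within $3r$ of an integer. Fix an even function $\psi\in C_c^\infty((-2,2);[0,1])$ equal to $1$ on $[-1,1]$. For $f\in E_\mu(A)$ we write
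\[
f_j=(A/\mu^2)^jf\qquad(j\ge0),
\]
so that $\|f_j\|\le\|f\|$.

By the two-constants theorem, there is an absolute constant $\theta\in(0,1)$ such that every entire function $y$ with values in a Hilbert space satisfies
\begin{equation}\label{eq:two}
\sup_{|\zeta|\le5}\|y(\zeta)\|\le\Big(\sup_{\zeta\in[-1,1]}\|y(\zeta)\|\Big)^\theta\Big(\sup_{|\zeta|\le10}\|y(\zeta)\|\Big)^{1-\theta}.
\end{equation}

\begin{lemma}\label{lem:moments}
Let $(A,G)$ be either $(L,\R^3)$ or $(A_\varepsilon,\Omega)$ with $\varepsilon>0$. Let $\mathcal O'\subset\mathcal O\subset G$ be open sets with $\dist(\mathcal O',G\setminus\mathcal O)>\sqrt K/\mu$. If $f\in E_\mu(A)$ and $\|f\|=1$, then
\[
\|f_j\|_{L^2(\mathcal O')}\le e^{10}(2j)!\,\|f\|_{L^2(\mathcal O)}^\theta\qquad(j\ge0).
\]
\end{lemma}

\begin{proof}
The function $y(\zeta)=\chi_{\mathcal O'}\cos(\zeta\sqrt A/\mu)f$ is entire, and $\|y(\zeta)\|\le e^{|\zeta|}$. The wave equation associated with $A$ has propagation speed at most $\sqrt K$; see \cite{Sik}. Hence $\|y(\zeta)\|\le\|f\|_{L^2(\mathcal O)}$ for $\zeta\in[-1,1]$. Since $y^{(2j)}(0)=(-1)^j\chi_{\mathcal O'}f_j$, the result follows from \eqref{eq:two} and Cauchy's inequalities.
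\end{proof}

The next lemma is the propagation of smallness across an interface of \cite{CW}, chained along finitely many small balls; see also \cite{LRR}. We shall use it only on a fixed number of cells.

\begin{lemma}\label{lem:CW}
Let $G_1\subset G_2\Subset G_3$ be nonempty bounded open connected subsets of $\R^3_x\times\R_y$. There are $C>0$ and $\theta_1\in(0,1)$ such that, if $U\in H^1(G_3)$ and $\dv_x(a\nabla_xU)+\partial_y^2U=F\in L^2(G_3)$, then
\[
\|U\|_{L^2(G_2)}\le C\big(\|U\|_{L^2(G_1)}+\|F\|\big)^{\theta_1}\big(\|U\|_{L^2(G_3)}+\|F\|\big)^{1-\theta_1}.
\]
\end{lemma}

The case of a general $F$ reduces to $F=0$ by subtracting the solution in $H^1_0(G_3)$.

\section{Bloch eigenvalues of a mirror-symmetric medium}\label{sec:bloch}

This section uses (H2), but not (H1). Write $x=(s,x')\in\R\times\R^2$ and fix $k'\in\R^2$. All estimates will be uniform in $k'$. For $\zeta\in\mathbb C\setminus\{0\}$, let $L_\zeta$ be the operator $-\dv(a\nabla\,\cdot)$ in $L^2(Y)$ whose domain consists of the restrictions of the functions $u\in H^1_{\rm loc}(\R^3)$ such that $\dv(a\nabla u)\in L^2_{\rm loc}(\R^3)$ and
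\[
u(s+1,x')=\zeta u(s,x'),\qquad u(s,x'+l)=e^{ik'\cdot l}u(s,x')\qquad(l\in\Z^2).
\]
Conjugation by an exponential turns $L_\zeta$ into the operator of a closed sectorial form on the periodic $H^1$ space. Thus $L_\zeta$ has compact resolvent. For real $k$, the operator $L(k)=L_{e^{ik}}$ is self-adjoint and nonnegative. We denote its eigenvalues, repeated according to multiplicity, by $\lambda_j(k)$.

Throughout the section, $\mu\ge1$ and $\lambda\in[0,\mu^2]$. We have
\begin{equation}\label{eq:weyl}
\#\{j:\lambda_j(k)\le\mu^2\}\le C\mu^3,\qquad\#\{j:|\lambda_j(k)-\lambda|\le1\}\le C\mu^2\log(2\mu).
\end{equation}
This follows from Courant's bracketing argument. Subdivide $Y$ dyadically, stopping when a cube misses $\Sigma$ or has side at most $1/\mu$. There are $O(4^l)$ final cubes of side $2^{-l}$. On each of them, the Dirichlet and Neumann counting functions at a level $t\le2\mu^2$ differ from $(6\pi^2)^{-1}\int(t/a)^{3/2}$ by $O(\mu^24^{-l})$. Therefore the counting function of $L(k)$ is $c_at^{3/2}+O(\mu^2\log(2\mu))$ for $0\le t\le2\mu^2$, and \eqref{eq:weyl} follows.

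\subsection{A resolvent estimate at a complex quasimomentum}

Let $u\in\mathcal D(L_\zeta)$ and $g=-\dv(a\nabla u)-\lambda u$. For $|s|<3r$ we have $a=1$, and $u$ is locally in $H^2$. There we expand $u=\sum_\xi u_\xi(s)e^{i\xi\cdot x'}$ over $\xi\in k'+2\pi\Z^2$, and likewise $g$. Then $-u_\xi''+(|\xi|^2-\lambda)u_\xi=g_\xi$. Call $\xi$ \emph{high} if $|\xi|>2\mu$, and \emph{low} otherwise. Put $\kappa_\xi=(|\xi|^2-\lambda)^{1/2}$ for high $\xi$ and $\kappa_\xi=\mu$ for low $\xi$, and define
\[
\alpha_\xi=\tfrac12\big(u_\xi-u_\xi'/\kappa_\xi\big),\qquad\beta_\xi=\tfrac12\big(u_\xi+u_\xi'/\kappa_\xi\big).
\]
For high $\xi$ we have
\begin{equation}\label{eq:ode}
\alpha_\xi'=-\kappa_\xi\alpha_\xi+\frac{g_\xi}{2\kappa_\xi},\qquad\beta_\xi'=\kappa_\xi\beta_\xi-\frac{g_\xi}{2\kappa_\xi}.
\end{equation}
For low $\xi$, the pair $(\alpha_\xi,\beta_\xi)$ solves a linear system with the same sources and with coefficients of size $O(\mu)$.

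\begin{lemma}\label{lem:resolvent}
There is $C_0\ge1$ such that, with $\rho=C_0\mu$ and $\zeta_*=ie^{-\rho}$, the operator $L_{\zeta_*}-\lambda$ is invertible and its inverse has norm at most $e^{2\rho}$.
\end{lemma}

\begin{proof}
Let $\rho\ge1$ be arbitrary for the moment, and let $u\in\mathcal D(L_{\zeta_*})$. The constants below are independent of $\rho$. Unlabelled norms are taken over $Y$.

\textit{Step 1. The flux through the mirror is small.}
Set
\[
\mathcal F=\operatorname{Re}\int_{(0,1)^2}(\partial_su\,\overline u)(0,x')\dd x'=\sum_\xi\kappa_\xi\big(|\beta_\xi(0)|^2-|\alpha_\xi(0)|^2\big).
\]
By (H2) and periodicity, $a$ is even in $s$. Thus $v(s,x')=u(-s,x')$ solves the same equation as $u$, with source $g(-s,x')$. The expression $\int(\partial_su\,\overline v-u\,\partial_s\overline v)\dd x'$ equals $2\mathcal F$ at $s=0$, and it equals $2(\zeta_*/\overline{\zeta_*})\mathcal F=-2\mathcal F$ at $s=1$. The norms of $v$ and of its source are $e^\rho\|u\|$ and $e^\rho\|g\|$. Since $\lambda$ is real, Green's formula in $Y$ gives
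\begin{equation}\label{eq:flux}
|\mathcal F|\le e^\rho\|g\|\,\|u\|.
\end{equation}

\textit{Step 2. The solution does not concentrate at the mirror.}
Let $m_u$ be the norm of $u$ in $L^2((r/2,1)\times(0,1)^2)$. By Caccioppoli's inequality, the $H^1$ norm of $u$ in $(r,2r)\times(0,1)^2$ is at most $C(\mu m_u+\|g\|)$. For high $\xi$, integrate the second equation in \eqref{eq:ode} backwards from a point of $(r,2r)$, and average over this point. We find
\[
|\beta_\xi(s)|\le Ce^{-\kappa_\xi(r-s)}\|u_\xi\|_{H^1(r,2r)}+\kappa_\xi^{-1}\|g_\xi\|_{L^2(0,2r)}\qquad(0\le s\le r).
\]
The first equation gives $|\alpha_\xi(s)|\le|\alpha_\xi(0)|+\|g_\xi\|_{L^2(0,2r)}$ on $[0,r]$. For low $\xi$, Gronwall's lemma bounds both $\alpha_\xi$ and $\beta_\xi$ on $[0,r]$ by $e^{C\mu}(\|u_\xi\|_{H^1(r,2r)}+\|g_\xi\|_{L^2(0,2r)})$. Consequently,
\[
\sum_\xi\kappa_\xi|\beta_\xi(0)|^2\le e^{C\mu}(m_u^2+\|g\|^2),\qquad
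\|u\|^2\le e^{C\mu}(m_u^2+\|g\|^2)+C\sum_\xi\kappa_\xi|\alpha_\xi(0)|^2.
\]
The two sums differ by $\mathcal F$. Hence \eqref{eq:flux} yields
\begin{equation}\label{eq:noconc}
\|u\|\le e^{C\mu}\big(m_u+e^\rho\|g\|\big).
\end{equation}

\textit{Step 3. Conclusion.}
Apply Lemma \ref{lem:CW} to $U=e^{\sqrt\lambda y}u(x)$, with
\[
G_1=(1,2)\times(0,1)^3,\qquad G_2=(r/2,2)\times(0,1)^3,\qquad G_3=(0,3)\times(-1,2)^3.
\]
By quasiperiodicity,
\[
m_u\le e^{C\mu}\big(e^{-\rho}\|u\|+\|g\|\big)^{\theta_1}\big(\|u\|+\|g\|\big)^{1-\theta_1}.
\]
If $\|u\|=1$ and $\|g\|\le e^{-2\rho}$, this and \eqref{eq:noconc} imply $1\le e^{C\mu-\theta_1\rho}$. That is false when $\rho=C_0\mu$ with $C_0$ large. So $\|u\|\le e^{2\rho}\|g\|$ for all $u$. Invertibility follows because the resolvent is compact.
\end{proof}

\subsection{The logarithmic potential of the eigenvalues}

Define the nonnegative function
\[
S_\lambda(k)=\sum_{\lambda_j(k)\le\mu^2}\log\frac{2\mu^2}{|\lambda-\lambda_j(k)|}.
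\]
It would be identically infinite if $\lambda$ were the level of a flat band.

\begin{proposition}\label{prop:log}
For all $\mu\ge1$ and $\lambda\in[0,\mu^2]$,
\[
\int_0^{2\pi}S_\lambda(k)\dd k\le C\mu^3\log(2\mu).
\]
\end{proposition}

\begin{proof}
\textit{Step 1. A determinant.}
Let $\mathcal R=(L_{\zeta_*}-\lambda)^{-1}$ and $w_\xi(s)=\psi(s/r)e^{-\kappa_\xi s}$. For $u\in\mathcal D(L_{\zeta_*})$ define, in $Y$,
\[
J_\zeta u=u+\sum_\xi\Big[\Big(\frac{\zeta_*}\zeta-1\Big)\alpha_\xi(0)w_\xi(s)+(\zeta-\zeta_*)\beta_\xi(0)w_\xi(1-s)\Big]e^{i\xi\cdot x'}.
\]
By the trace theorem, $\sum\kappa_\xi^3(|\alpha_\xi(0)|^2+|\beta_\xi(0)|^2)<\infty$. So the series converges in $H^2(Y)$, and it is supported where $a=1$. In the coordinates $(\alpha,\beta)$, the Cauchy data of $J_\zeta u$ are
\[
\big(\zeta_*\alpha_\xi(0)/\zeta,\ \beta_\xi(0)\big)\ \text{ at }s=0,\qquad\big(\zeta_*\alpha_\xi(0),\ \zeta\beta_\xi(0)\big)\ \text{ at }s=1.
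\]
Thus $J_\zeta$ maps $\mathcal D(L_{\zeta_*})$ into $\mathcal D(L_\zeta)$. It is a bijection, whose inverse is obtained by exchanging $\zeta$ and $\zeta_*$.

Suppose that $\big|\log|\zeta|\big|\le2\rho+4$. For $u=\mathcal Rg$, Lemma \ref{lem:resolvent} and the interior $H^2$ estimate near $s=0$ give $\sum(|\alpha_\xi(0)|^2+|\beta_\xi(0)|^2)\le e^{C\mu}\|g\|^2$. Hence, as operators in $L^2(Y)$,
\begin{equation}\label{eq:factor}
\|J_\zeta\mathcal R\|\le e^{C_1\mu},\qquad(L_\zeta-\lambda)J_\zeta\mathcal R=I+\mathcal K(\zeta),\qquad\mathcal K(\zeta)=\sum_\xi\mathcal K_\xi(\zeta).
\end{equation}
Here $\mathcal K_\xi(\zeta)$ comes from the term of index $\xi$ in $J_\zeta$, and it has rank at most two. For high $\xi$, the function $-w_\xi''+(|\xi|^2-\lambda)w_\xi$ vanishes on $[0,r]$ and is $O(\kappa_\xi e^{-r\kappa_\xi})$ on $[r,1]$. For low $\xi$ it is $O(\mu^2)$ on $[0,1]$. Therefore $\|\mathcal K_\xi(\zeta)\|\le e^{C\mu-c|\xi|}$. Since $\xi$ runs over a planar lattice, the singular values of $\mathcal K(\zeta)$ satisfy $s_j\le e^{C\mu-c\sqrt j}$. It follows that
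\begin{equation}\label{eq:sv}
\sum_j\log(1+s_j)\le C_2\mu^3.
\end{equation}
The function $D(\zeta)=\det(I+\mathcal K(\zeta))$ is thus holomorphic, with $\log|D|\le C_2\mu^3$ on our annulus. Moreover $D(\zeta_*)=1$.

\textit{Step 2. A lower bound on the unit circle.}
The function $h(t+ik)=\log|D(e^{t+ik})|-C_2\mu^3$ is subharmonic and nonpositive for $|t|\le2\rho+4$. Its mean $H(t)$ over a period in $k$ is convex and nonpositive. The disc of radius $4$ centred at $-\rho+i\pi/2$ contains a full period for each $t$ with $|t+\rho|\le1$. By the submean inequality on this disc, $H(t)\ge-C\mu^3$ for some such $t$. Convexity gives $H(0)\ge2H(t)-H(2t)\ge2H(t)$. Thus
\begin{equation}\label{eq:mean}
\int_0^{2\pi}\log|D(e^{ik})|\dd k\ge-C\mu^3.
\end{equation}

\textit{Step 3. Comparison with the eigenvalues.}
Let $d_1\le d_2\le\cdots$ be the numbers $|\lambda-\lambda_j(k)|$ in increasing order. By \eqref{eq:factor} and the bijectivity of $J_\zeta\mathcal R$ onto $\mathcal D(L_\zeta)$, there is a $j$-dimensional subspace on which $I+\mathcal K(e^{ik})$ has norm at most $e^{C_1\mu}d_j$. When this number is less than $1$, it bounds the $j$-th smallest singular value of $I+\mathcal K(e^{ik})$. The product of the singular values larger than $1$ is at most $\prod(1+s_j)$, and $|D|$ is the product of all the singular values. With \eqref{eq:sv} we obtain
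\[
\sum_j\log^+\frac{e^{-C_1\mu}}{d_j}\le C_2\mu^3-\log|D(e^{ik})|.
\]
On the other hand,
\[
S_\lambda(k)\le\log(2\mu^2)\,\#\{j:\lambda_j(k)\le\mu^2\}+C_1\mu\,\#\{j:d_j\le1\}+\sum_j\log^+\frac{e^{-C_1\mu}}{d_j}.
\]
We conclude by \eqref{eq:weyl} and \eqref{eq:mean}.
\end{proof}

\subsection{Observation from the exterior of a cube}

We use the Floquet transform
\[
\widehat f(k,k')=\sum_{l\in\Z^3}e^{-i(k,k')\cdot l}f(\cdot+l)\in L^2(Y).
\]
It is unitary when the torus of quasimomenta carries its normalized measure, and it decomposes $L$ into the operators $L(k)$; see \cite{Ku}. If $f$ is supported in $Q_R$, then $\widehat f$ is a polynomial in $e^{-ik}$ of degree less than $R$.

\begin{proposition}\label{prop:middle}
Let $R,\mu\ge1$ and $X=R\mu^3\log(2\mu)$. Then
\begin{equation}\label{eq:chain}
\|f\|\le e^{CX}\max_{0\le j\le CX}\|f_j\|_{L^2(\R^3\setminus Q_R)}\qquad(f\in E_\mu(L)).
\end{equation}
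\end{proposition}

\begin{proof}
Let the integer $n\le C\mu^3$ bound the first cardinality in \eqref{eq:weyl}. Write $\widehat f_j=P_j+V_j$, where $P_j$ is the transform of $\chi_{Q_R}f_j$. Fix $k'$ outside a null set. Let $V(k)^2=\sum_{j\le Rn}\|V_j(k)\|^2$, and let $\overline V^{\,2}$ be the mean of $V(k)^2$ in $k$.

Fix $k_0$ outside a null set, and let $\lambda\le\mu^2$ be an eigenvalue of $L(k_0)$. Consider the nodes $k_l=t+2\pi l/R$, $1\le l\le R$. By Proposition \ref{prop:log} and Markov's inequality, there is a set of $t$ of positive measure for which
\[
\sum_{l=1}^RS_\lambda(k_l)\le CX,\qquad\frac1R\sum_{l=1}^RV(k_l)^2\le3\overline V^{\,2}.
\]
Choose such a $t$, with all nodes outside the null set, and define
\[
p(y)=\prod_{l=1}^R\ \prod_{\lambda_j(k_l)\le\mu^2}\frac{y-\lambda_j(k_l)}{\lambda-\lambda_j(k_l)}=\sum_{j=0}^{Rn}p_j\Big(\frac y{\mu^2}\Big)^j.
\]
Then $p(\lambda)=1$ and $\sum|p_j|\le\exp\big(\sum_lS_\lambda(k_l)\big)\le e^{CX}$. With $P=\sum p_jP_j$, we have
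\[
\big\|p(L(k))\widehat f(k)-P(k)\big\|\le e^{CX}V(k).
\]
At each node, $p(L(k_l))\widehat f(k_l)=0$. Since $P$ has degree less than $R$ in $e^{-ik}$, the discrete Parseval identity gives
\[
\|P(k_0)\|^2\le\sum_{l=1}^R\|P(k_l)\|^2\le3Re^{2CX}\overline V^{\,2}.
\]
The component of $\widehat f(k_0)$ in the eigenspace of $\lambda$ has norm at most $\|p(L(k_0))\widehat f(k_0)\|$. Summing over the at most $n$ values of $\lambda$, we get $\|\widehat f(k_0)\|\le e^{CX}(V(k_0)+\overline V)$. It remains to square and to integrate in $k_0$ and $k'$.
\end{proof}

\section{A Carleman estimate across many interfaces}\label{sec:carleman}

This section uses (H1), but not (H2). The important point in the next statement is the strict inequality $p<2$.

\begin{proposition}\label{prop:carleman}
There are $p\in(1,2)$, depending only on $\Sigma$, and $C\ge1$ with the following property. For every $R\ge1$ and $\Lambda\ge CR^p$ there is a smooth real function $\varphi$, with $|\varphi|\le C\Lambda R^2$ on $Q_R$, such that
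\[
\Lambda^{3/2}R\,\|e^\varphi u\|\le C\|e^\varphi Lu\|\qquad(u\in\mathcal D(L),\ \supp u\subset Q_R).
\]
\end{proposition}

\begin{proof}
We may assume that $u$ is real.

\textit{Step 1. Geometry and parameters.}
Let $x_0=(-R,0,0)$, $b(x)=(x-x_0)/R$ and $\mathcal X=b\cdot\nabla$. On $Q_R$ we have $1\le|b|\le3$. Near each interface contained in $Q_R$, let $d$ be the signed distance to it, and set
\[
n=\nabla d,\qquad x^*=x-2dn,\qquad\nu(x)=b(x-dn)\cdot n=\mathcal Xd-d/R.
\]
We write $v^*(x)=v(x^*)$ and $\partial_n=n\cdot\nabla$. Then $d^*=-d$, $\nu^*=\nu$ and $\partial_n(v^*)=-(\partial_nv)^*$. We choose $r_0>0$ so small that these objects are smooth in the tubes $\{|d|\le2r_0\}$, and that the tubes are disjoint and lie in the open cells.

By (H1) and compactness, the order of contact of lines with $\Sigma$ is bounded by an integer $m\ge2$. The numbers $\mathcal X^jd(x)$, $1\le j\le m$, are obtained from the first $m$ derivatives of $t\mapsto d(x+tb(x))$ at $0$ by a unipotent triangular matrix with bounded entries. After reducing $r_0$, we therefore have
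\begin{equation}\label{eq:type}
\max_{1\le j\le m}|\mathcal X^jd|\ge c_0\qquad\text{in the tubes},
\end{equation}
where $c_0\in(0,1]$ and $r_0$ are independent of $R$. Set $\eta=2^{-m-3}$ and
\[
\sigma=\Lambda R,\qquad\delta=\sigma^{-2/3+\eta},\qquad\nu_0=\frac1{\sigma\delta}=\sigma^{-1/3-\eta},\qquad\ell=\frac\delta{\nu_0}=\sigma^{-1/3+2\eta}.
\]
Let also $\epsilon_j=\sigma^{-4\eta(2^{m-j}-1)}$ for $1\le j\le m$. Then $\sigma^{-1/4}\le\epsilon_j\le1$ and $\epsilon_{j+1}^2/\epsilon_j=\sigma^{4\eta}$.

A large constant $B$ will be fixed at the end. The constants $C,c$ in the proof do not depend on it. We assume that
\begin{equation}\label{eq:large}
\Lambda\delta\text{ and }\sigma\text{ are sufficiently large in terms of }B.
\end{equation}
Since $\Lambda\delta=\Lambda^{1/3+\eta}R^{-2/3+\eta}$, this holds when $\Lambda\ge C(B)R^p$, with $p=(2-3\eta)/(1+3\eta)$.

\textit{Step 2. The weight.}
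Let $G_0$ be the even function with $G_0(0)=0$ and $G_0''(y)=(y^2+\delta^2)^{-1}$, and let $G_j(y)=(y^2+\epsilon_j^2)^{1/2}$. Define
\[
\varphi=\frac\Lambda2|x-x_0|^2+\psi\Big(\frac d{r_0}\Big)\Big(BG_0(d)+\frac1\delta\sum_{j=1}^{m-1}G_j(\mathcal X^jd)\Big),
\]
where the second term is added in every tube. We have $|G_0'|\le\pi/(2\delta)$ and $|G_j'|\le1$. Thus $|\varphi|\le C\Lambda R^2$ on $Q_R$, and
\begin{equation}\label{eq:grad}
\nabla\varphi=\sigma b+O(B/\delta)=\sigma\big(b+O(B\nu_0)\big).
\end{equation}
The terms of the Hessian which contain neither $\Lambda$ nor a second derivative of some $G_j$, $j\ge0$, are $O(B/\delta)$. By \eqref{eq:large} they can be absorbed, so that
\begin{equation}\label{eq:hess}
\nabla^2\varphi(e,e)\ge\frac\Lambda2|e|^2+\psi\Big(\frac d{r_0}\Big)\Big(\frac{B(n\cdot e)^2}{d^2+\delta^2}+\frac1\delta\sum_{j=1}^{m-1}G_j''(\mathcal X^jd)\,(e\cdot\nabla\mathcal X^jd)^2\Big)
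\end{equation}
for $e\in\R^3$. Also $|\Delta^2\varphi|\le C(B\delta^{-4}+\delta^{-1}\epsilon_1^{-3})\le C\Lambda\sigma^{2-3\eta}$.

Let $\varrho=(\nu^2+d^2+\nu_0^2)^{1/2}$. Define $W>0$ by $W^2=\Lambda+\sigma^\eta\varrho^{-2}$ where $|d|<r_0$, and by $W^2=\Lambda$ elsewhere. We claim that
\begin{equation}\label{eq:convex}
\nabla^2\varphi(\nabla\varphi,\nabla\varphi)\ge c\sigma^2W^2\qquad\text{on }Q_R.
\end{equation}
If $|d|\ge r_0$ or $\varrho\ge c_0\epsilon_1/2$, then $W^2\le\Lambda+C\sigma^{1/2+\eta}\le C\Lambda$, and the first term of \eqref{eq:hess} suffices. Otherwise $|\mathcal Xd|<c_0\epsilon_1$. By \eqref{eq:type}, there is then an index $j<m$ with $|\mathcal X^jd|<c_0\epsilon_j$ and $|\mathcal X^{j+1}d|\ge c_0\epsilon_{j+1}$. For this index, $G_j''(\mathcal X^jd)\ge c/\epsilon_j$. Since $\nu_0\le\sigma^{-1/12}\epsilon_{j+1}$, formula \eqref{eq:grad} gives $|\nabla\varphi\cdot\nabla\mathcal X^jd|\ge c\sigma\epsilon_{j+1}$. The corresponding term of \eqref{eq:hess} is at least $c\sigma^2\delta^{-1}\sigma^{4\eta}=c\sigma^{2+\eta}\nu_0^{-2}$. This proves \eqref{eq:convex}.

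\textit{Step 3. The estimate for the Laplacian.}
Let $h\in H^2(\R^3)$ be real and supported in $Q_R$, and let $v=e^\varphi h$. Write $e^\varphi\Delta h=(\Delta+|\nabla\varphi|^2)v-(2\nabla\varphi\cdot\nabla+\Delta\varphi)v$. Keeping only the cross term of the square and integrating by parts, we get
\[
\|e^\varphi\Delta h\|^2\ge\int\Big[4\nabla^2\varphi(\nabla v,\nabla v)+\big(4\nabla^2\varphi(\nabla\varphi,\nabla\varphi)-\Delta^2\varphi\big)v^2\Big]\dd x.
\]
By Step 2, the right-hand side controls $\sigma^2\|Wv\|^2$ and $B\int_{|d|<r_0}(|d|+\delta)^{-2}|\partial_nv|^2$.

Put $[h]=\sigma|h|+|\nabla h|+\sigma^{-1}|\nabla^2h|$. The norm of $[h]$ on a ball of radius $1/\sigma$ is at most $C$ times the norm of $\sigma|h|+\sigma^{-1}|\Delta h|$ on the doubled ball. On such balls near $Q_R$, the weight $We^\varphi$ varies by a bounded factor. Since $W\le C\sigma$, a covering argument gives
\begin{equation}\label{eq:laplace}
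\mathcal N(h):=\|We^\varphi[h]\|+B^{1/2}\Big\|\frac{\partial_n(e^\varphi h)}{|d|+\delta}\Big\|_{L^2(|d|<r_0)}\le C\|e^\varphi\Delta h\|.
\end{equation}

\textit{Step 4. Removal of the jumps.}
By the standard regularity theory for transmission problems, $u$ is in $H^2$ up to each side of every interface, and $u$ and $a\partial_nu$ have no jump. Derivatives are understood piecewise in what follows. In a given tube, let $a_\pm$ be the value of $a$ for $\pm d>0$. Fix a smooth $\vartheta:\R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Define
\[
\kappa=\frac{a_+-a_-}{a_++a_-},\qquad q=\kappa\Big(\chi_{\{d>0\}}-\vartheta\Big(\frac\nu{\nu_0}\Big)\Big)\psi\Big(\frac d{\ell\varrho}\Big),\qquad h=u+q(u-u^*).
\]
The support of $q$ lies in $\{|d|\le2\ell\varrho\}\subset\{|d|<r_0\}$. We set $h=u$ outside the tubes.

On the interface, $h=u$ and $\partial_nh_\pm=\partial_nu_\pm+q_\pm(\partial_nu_++\partial_nu_-)$. Since $q_+-q_-=\kappa$ and $a_+\partial_nu_+=a_-\partial_nu_-$, the two normal derivatives agree. Hence $h\in H^2(\R^3)$. Moreover $|q+q^*|\le|\kappa|<1$ and $h-h^*=(1+q+q^*)(u-u^*)$, so that
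\begin{equation}\label{eq:inverse}
u=h-\frac q{1+q+q^*}\,(h-h^*).
\end{equation}

We next compare the weight at $x$ and at $x^*$. Since $G_0$ is even,
\[
\varphi-\varphi^*=2\sigma d\nu+O(|d|/\delta).
\]
On $\supp q$, either $d\nu\le0$ or $|\nu|\le\nu_0$. Also $\varrho\le2(|\nu|+\nu_0)$ there. Hence $\varphi-\varphi^*\le-\sigma|d|(\varrho-C\nu_0)$ on $\supp q$. At the points of this set where $\varrho\le2C\nu_0$, we have $|d|\le4C\delta$, so $\sigma|d|\nu_0$ is bounded. It follows that
\begin{equation}\label{eq:reflection}
e^{\varphi-\varphi^*}\le Ce^{-\sigma|d|\varrho/2}\qquad\text{on }\supp q.
\end{equation}

\textit{Step 5. The error terms.}
The set $Z=\{\ell\varrho\le|d|\le2\ell\varrho\}$ is invariant under the reflection, and $|d|\ge\delta$ on it. Direct differentiation gives
\[
\nabla q=O\big(\chi_Z/|d|\big)\,n+O(1/\varrho),\qquad|\nabla^2q|\le C(\ell\varrho)^{-2}\le C\sigma/\varrho,
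\]
where we used $\sigma\ell^2\nu_0=\sigma^{3\eta}\ge1$. In particular $|\nabla q|\le C/\delta$ and $|\nabla^2q|\le C/\delta^2$.

The differential of the reflection is orthogonal on the interface. Thus
\[
|\Delta(u^*)-(\Delta u)^*|\le C\big(|d|\,|\nabla^2u|+|\nabla u|\big)^*.
\]
By \eqref{eq:reflection}, $|d|e^{\varphi-\varphi^*}\le C/(\sigma\varrho)$ on $\supp q$. We insert these bounds in
\[
\Delta h=(1+q)\Delta u-q\Delta(u^*)+2\nabla q\cdot\nabla(u-u^*)+(\Delta q)(u-u^*).
\]
The reflection has bounded Jacobian and preserves $\varrho$ and $W$, and $|\Delta u|\le K|Lu|$. As $\varrho^{-1}\le\sigma^{-\eta/2}W$, we obtain
\begin{equation}\label{eq:error}
\|e^\varphi\Delta h\|\le C\|e^\varphi Lu\|+C\sigma^{-\eta/2}\|We^\varphi[u]\|+C\big\|e^\varphi\partial_nu/d\big\|_{L^2(Z)}.
\end{equation}

Formulas \eqref{eq:inverse} and \eqref{eq:reflection} give $\|We^\varphi[u]\|\le C\mathcal N(h)$. They also bound the last term of \eqref{eq:error} by $C\|e^\varphi(|\partial_nh|+|h|/\delta)/d\|_{L^2(Z)}$. By \eqref{eq:grad}, $|\partial_n\varphi|+1/\delta\le CB\sigma\varrho$. Therefore, on $Z$,
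\[
\frac{e^\varphi(|\partial_nh|+|h|/\delta)}{|d|}\le\frac{2|\partial_n(e^\varphi h)|}{|d|+\delta}+\frac{CB\sigma}\ell\,e^\varphi|h|.
\]
Finally, $\Lambda\ge1/\delta$ implies $1/\ell\le\sigma^{-\eta}W$. Combining these estimates with \eqref{eq:laplace}, we find
\[
\mathcal N(h)\le C\|e^\varphi Lu\|+C\big(\sigma^{-\eta/2}+B^{-1/2}+B\sigma^{-\eta}\big)\mathcal N(h).
\]
Fix $B$ large. Under \eqref{eq:large} the last term is absorbed. Since $\Lambda^{3/2}R\|e^\varphi u\|\le\|We^\varphi[u]\|\le C\mathcal N(h)$, the proof is complete.
\end{proof}

\begin{proposition}\label{prop:high}
For $R,\mu\ge1$, inequality \eqref{eq:chain} also holds with $X=R^{p+2}+(\mu R)^{4/3}$.
\end{proposition}

\begin{proof}
Take $\phi\in C_c^\infty((-2r,R+2r)^3;[0,1])$ equal to $1$ on $[-r,R+r]^3$, with first and second derivatives bounded independently of $R$. The $r/2$-neighbourhood of $\supp\nabla\phi$ lies outside $Q_R$, and $a=1$ on it. Let $f\in E_\mu(L)$ and $o_j=\|f_j\|_{L^2(\R^3\setminus Q_R)}$. Then $\phi f_j\in\mathcal D(L)$, and interior estimates give
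\[
\|L(\phi f_j)-\mu^2\phi f_{j+1}\|\le C\mu^2(o_j+o_{j+1}).
\]
Apply Proposition \ref{prop:carleman} in $[-1,R+1]^3$, with $\Lambda$ a large multiple of $R^p+(\mu^2/R)^{2/3}$. Then $|\varphi|\le CX$ on this cube, and
\[
\|e^\varphi\phi f_j\|\le\tfrac12\|e^\varphi\phi f_{j+1}\|+e^{CX}(o_j+o_{j+1}).
\]
Iterating $J$ times and using $\|f_J\|\le\|f\|$, we obtain
\[
\|f\|\le o_0+e^{CX}\Big(2^{-J}\|f\|+\max_{j\le J}o_j\Big).
\]
The result follows by taking for $J$ the integer part of a large multiple of $X$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We first combine the preceding estimates in the whole space. Let
\[
\gamma_0=\frac{3(p+2)}{p+4}.
\]
Since $1<p<2$, we have $4/3<\gamma_0<2$. Fix $\gamma_1$ and $\gamma$ with $\gamma_0<\gamma_1<\gamma<2$.

\begin{proposition}\label{prop:whole}
Assume {\rm(H1)} and {\rm(H2)}. For every integer $R\ge1$ and every $\mu\ge1/R$,
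\[
\|f\|\le\exp\big(C(\mu R)^{\gamma_1}\big)\|f\|_{L^2(\R^3\setminus Q_R)}\qquad(f\in E_\mu(L)).
\]
\end{proposition}

\begin{proof}
Normalize $\|f\|=1$ and put $o=\|f\|_{L^2(\R^3\setminus Q_R)}$.

\textit{Step 1. The case $\mu\ge1$.}
If $\mu\le R^{(p+1)/3}$, then $R\mu^3\le(\mu R)^{\gamma_0}$, and we use Proposition \ref{prop:middle}. Otherwise $R^{p+2}\le(\mu R)^{\gamma_0}$, and we use Proposition \ref{prop:high}. In both cases we apply \eqref{eq:chain} to the cube $[-l,R+l]^3$, where $l>\sqrt K$ is a fixed integer. Lemma \ref{lem:moments} then gives
\[
1\le e^{CJ}(2J)!\,o^\theta\qquad\text{for an integer }J\le C(\mu R)^{\gamma_0}\log(2\mu R).
\]
This is the required estimate. Since $E_\mu(L)\subset E_1(L)$ for $\mu\le1$, the estimate also holds for $1/(2\sqrt K)\le\mu\le1$.

\textit{Step 2. The case $t:=\sqrt K\mu\le1/2$.}
Fourier expansion in $s$ shows that $L(k)\ge k^2/K$ for $|k|\le\pi$. Hence $\widehat f=0$ for $t<|k|\le\pi$. Let $P$ be the transform of $\chi_{Q_R}f$, regarded as a function of $k$ with values in the $L^2$ space of the variables $(k',x)$. Its norm on $\{t<|k|\le\pi\}$ is at most $o$.

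Let $y(\zeta)$ be the restriction of $k\mapsto P(k+t(2+\zeta))$ to $(0,t)$, viewed in $L^2$. This function is entire and $\|y(\zeta)\|\le e^{Rt|\zeta|}$. Moreover $\|y(\zeta)\|\le o$ for $\zeta\in[-1,1]$. Inequality \eqref{eq:two} at $\zeta=-2$ and $\zeta=-3$ bounds the norm of $P$ on $(-t,t)$. We obtain $1\le2o+2e^{10Rt}o^\theta$, and so $o\ge e^{-C\mu R}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants may now depend on $\Omega$ and $\omega$, but not on $\varepsilon$.

\textit{Step 1. Rescaling.}
Let $\widetilde A$ be the operator $-\dv(a(x/\varepsilon)\nabla\,\cdot)$ in $L^2(\R^3)$. For $\mu\ge1$, let $\Pi$ be its spectral projection on $(4\mu^2,\infty)$. The set $\Omega/\varepsilon$ lies in an integer translate of a cube $Q_R$ with $1\le\varepsilon R\le C$. If $F\in L^2(\R^3)$ vanishes outside $\Omega$, then $F-\Pi F$ equals $-\Pi F$ there. Proposition \ref{prop:whole}, applied after rescaling to $F-\Pi F$ at the frequency $2\varepsilon\mu$, gives
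\begin{equation}\label{eq:uncertainty}
\|F\|\le\exp(C\mu^{\gamma_1})\|\Pi F\|.
\end{equation}

\textit{Step 2. The spectral inequality.}
By (H3) there is $\phi\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $\Omega\setminus\omega$. Choose an open set $\omega'$ with $\supp\nabla\phi\subset\omega'\Subset\omega$. It suffices to prove \eqref{eq:spectral} for large $\mu$, so we may apply Lemma \ref{lem:moments} to the pair $\omega'\subset\omega$.

Let $f\in E_\mu(A_\varepsilon)$ with $\|f\|=1$, and set $o=\|f\|_{L^2(\omega)}$ and $F_j=\phi f_j$. Then
\[
\widetilde AF_j=\mu^2F_{j+1}+g_j,\qquad g_j=-a(x/\varepsilon)\nabla\phi\cdot\nabla f_j-\dv\big(a(x/\varepsilon)f_j\nabla\phi\big).
\]
Caccioppoli's inequality and Lemma \ref{lem:moments} give
\[
\|g_j\|_{H^{-1}(\R^3)}\le C\mu\big(\|f_j\|_{L^2(\omega')}+\|f_{j+1}\|_{L^2(\omega')}\big)\le C\mu\,(2j+2)!\,o^\theta.
\]
The operator $\widetilde A^{-1}\Pi$ has norm at most $1/(4\mu^2)$ in $L^2$, and at most $C/\mu$ from $H^{-1}$ to $L^2$. Hence $\|\Pi F_j\|\le\frac14\|\Pi F_{j+1}\|+C(2j+2)!\,o^\theta$. Iterating and using \eqref{eq:uncertainty}, we get, for every $J\ge1$,
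\[
1\le o+\|F_0\|\le o+\exp(C\mu^{\gamma_1})\big(4^{-J}+C(2J)!\,o^\theta\big).
\]
Taking $J$ of order $\mu^{\gamma_1}$ yields $1\le\exp(C\mu^\gamma)\,o$.

Nash's estimate $\|\T^\varepsilon_t\|_{\mathcal L(L^2,L^\infty)}\le Ct^{-3/4}$ (see \cite{Dav}), used at $t=\mu^{-2}$, gives $\|f\|_{L^\infty}\le C\mu^{3/2}$. Thus $o^2\le C\mu^{3/2}\|f\|_{L^1(\omega)}$, and \eqref{eq:spectral} follows.

\textit{Step 3. Observability and control.}
We use the Lebeau--Robbiano method \cite{LR}, in the telescoping form of Miller \cite{Mil}. Let $f\in L^2(\Omega)$, $0<h\le1$ and $t\in(3h/2,2h)$. Splitting $\T^\varepsilon_tf$ at the frequency $\mu$ and using \eqref{eq:spectral}, we find
\[
\|\T^\varepsilon_{2h}f\|\le\|\T^\varepsilon_tf\|\le e^{C\mu^\gamma}\Big(\|\T^\varepsilon_tf\|_{L^1(\omega)}+e^{-\mu^2h/2}\|\T^\varepsilon_hf\|\Big).
\]
Put $\beta=\gamma/(2-\gamma)$, $\mu=Bh^{-1/(2-\gamma)}$ and $b=CB^\gamma+2$. Since $\gamma<2$, we can fix $B\ge1$ with $B^2/2\ge2^\beta b$. Averaging in $t$ gives
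\[
e^{-bh^{-\beta}}\|\T^\varepsilon_{2h}f\|-e^{-b(h/2)^{-\beta}}\|\T^\varepsilon_hf\|\le\int_h^{2h}\|\T^\varepsilon_tf\|_{L^1(\omega)}\dd t.
\]
For $\tau\le1$ we sum over $h=2^{-j}\tau$, $j\ge1$. For $\tau>1$ we use in addition that the semigroup is contractive. The result is
\begin{equation}\label{eq:obs}
\|\T^\varepsilon_\tau f\|\le Ce^{C\tau^{-\beta}}\int_0^\tau\|\T^\varepsilon_tf\|_{L^1(\omega)}\dd t\qquad(f\in L^2(\Omega),\ \tau>0).
\end{equation}
It is enough to consider real data. A control $u$ steers $z^0$ to zero in time $\tau$ exactly when
\begin{equation}\label{eq:duality}
\langle z^0,\T^\varepsilon_\tau f\rangle+\int_0^\tau\!\!\int_\omega u(t,x)(\T^\varepsilon_{\tau-t}f)(x)\dd x\dd t=0\qquad(f\in L^2(\Omega;\R)).
\end{equation}
By \eqref{eq:obs} and the Hahn--Banach theorem in $L^1((0,\tau)\times\omega)$, there is such a control satisfying \eqref{eq:cost}.
\end{proof}

\section{Homogenization of norm- and time-optimal controls}\label{sec:optimal}

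In this section all functions are real, and (H1)--(H3) are in force. The homogenization theorem \cite{JKO} gives strong convergence of the resolvents of $A_\varepsilon$ to those of $A_0$. By the Trotter--Kato theorem,
\begin{equation}\label{eq:trotter}
\T^\varepsilon_tf\longrightarrow\T^0_tf\quad\text{in }L^2(\Omega),\text{ uniformly for bounded }t\qquad(f\in L^2(\Omega)).
\end{equation}
Hence \eqref{eq:obs} and \eqref{eq:cost} hold for $\varepsilon=0$ as well.

We shall use the following \emph{closure property}. Suppose that $\varepsilon_n\to0$, or that $\varepsilon_n$ is constant, and that $\tau_n\to\tau>0$. Let $u_n$ be null controls for $z^0$ with parameters $(\varepsilon_n,\tau_n)$, extended by zero, which converge weakly-* in $L^\infty$. Then the limit vanishes for $t>\tau$ and is a null control in time $\tau$ for the limiting equation. Indeed, the kernels $\chi_{(0,\tau_n)}(t)\T^{\varepsilon_n}_{\tau_n-t}f$ in \eqref{eq:duality} converge in $L^1$.

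The next lemma follows from the usual duality for norm-optimal controls; compare \cite{WWXZ}. We prove it because our observability estimate is available only from $(0,\tau)\times\omega$, and not from all its subsets of positive measure.

\begin{lemma}\label{lem:bang}
Let $\varepsilon\in[0,1]$. For each $\tau>0$ the norm-optimal control exists, is unique, and has modulus $N_\varepsilon(\tau)$ almost everywhere. The function $N_\varepsilon$ is a continuous strictly decreasing bijection of $(0,\infty)$ onto itself.
\end{lemma}

\begin{proof}
We omit the index $\varepsilon$.

\textit{Step 1. The bang-bang property.}
Existence follows from the closure property. By \eqref{eq:duality} and the Hahn--Banach theorem,
\[
N(\tau)=\sup\Big\{\langle z^0,\T_\tau f\rangle:\ \int_0^\tau\|\T_tf\|_{L^1(\omega)}\dd t\le1\Big\}.
\]
This number is positive since $\T_\tau z^0\ne0$. Let $(f^n)$ be a maximizing sequence. By \eqref{eq:obs} and the compactness of the semigroup, along a subsequence $\T_tf^n$ converges in $L^2(\Omega)$ for every $t>0$. The limit $v(t)$ satisfies
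\[
v(t+h)=\T_tv(h),\qquad\|v\|_{L^1((0,\tau)\times\omega)}\le1,\qquad\langle z^0,v(\tau)\rangle=N(\tau).
\]
Let $u$ be optimal. Take $f=v(h)$ in \eqref{eq:duality} and let $h\to0$. Since translations are continuous in $L^1$, we get $N(\tau)=-\int_0^\tau\int_\omega u(t)v(\tau-t)$. Thus $u(t)=-N(\tau)\operatorname{sign}v(\tau-t)$ wherever $v(\tau-t)\ne0$.

It remains to see that $v\ne0$ almost everywhere. Remove the interfaces from $\Omega$; there are none if $\varepsilon=0$. In each remaining component, $v$ solves a heat equation with constant coefficients, so it is analytic in $x$. Suppose that $v$ vanishes on a set of positive measure. Then $v(t)$ vanishes on one fixed component for a set of times of positive measure, hence for all $t>0$ by analyticity of the semigroup. The transmission conditions give zero Cauchy data for the adjacent components, where $v$ vanishes by Holmgren's theorem. Since $\Omega$ is connected, $v=0$, which contradicts $N(\tau)>0$. This proves the bang-bang property and uniqueness.

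\textit{Step 2. Dependence on time.}
A null control extended by zero is a null control for any larger time, and it is not bang-bang there. So $N$ is strictly decreasing. It is lower semicontinuous by the closure property, hence right continuous.

Let $u$ be optimal in time $\tau$, with state $z$, and let $0<h<\tau/2$. The control $u(\cdot+h)$ steers $z(h)$ to zero in time $\tau-h$. Adding a null control for $z^0-z(h)$ gives $N(\tau-h)\le N(\tau)+C_\tau\|z^0-z(h)\|$. Thus $N$ is left continuous.

The inequality $\|\T_\tau z^0\|\le\tau|\omega|^{1/2}N(\tau)$ shows that $N(\tau)\to\infty$ as $\tau\to0$. For $\tau\ge1$, we may control only during the last unit of time. Poincar\'e's inequality and \eqref{eq:cost} then give
\begin{equation}\label{eq:decay}
N_\varepsilon(\tau)\le Ce^{-c\tau}\|z^0\|\qquad(\tau\ge1),
\end{equation}
with $C,c>0$ independent of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
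By Lemma \ref{lem:bang}, $\tau^*_\varepsilon(M)=N_\varepsilon^{-1}(M)$, and the only time-optimal control is the norm-optimal control for that time. This gives existence, uniqueness and the bang-bang property. The uniform bound on the times follows from \eqref{eq:decay}. For the passage to the limit we follow \cite{BT}.

The values $N_\varepsilon(\tau)$ are bounded by \eqref{eq:cost}, and the closure property gives $N_0(\tau)\le\liminf N_\varepsilon(\tau)$. Conversely, let $0<h<\tau$ and use the control $u_0^{\tau-h}$ in \eqref{eq:heat}. By \eqref{eq:trotter} and dominated convergence, the state at time $\tau-h$ tends to zero in $L^2(\Omega)$ as $\varepsilon\to0$. Theorem \ref{thm:main} removes this state during $(\tau-h,\tau)$ with a control whose $L^\infty$ norm tends to zero. Hence $\limsup N_\varepsilon(\tau)\le N_0(\tau-h)$. Letting $h\to0$, we obtain $N_\varepsilon(\tau)\to N_0(\tau)$.

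For small $h>0$ we have $N_0(\tau_0^*(M)-h)>M>N_0(\tau_0^*(M)+h)$. The same inequalities hold for $N_\varepsilon$ when $\varepsilon$ is small. Therefore $\tau^*_\varepsilon(M)\to\tau^*_0(M)$.

By the closure property and the weak-* lower semicontinuity of the norm, each weak-* limit point of $(u^\tau_\varepsilon)$ or $(u^*_\varepsilon)$ is optimal for the corresponding homogenized problem. Uniqueness gives weak-* convergence of both families. The bang-bang property shows that
\[
\|u^\tau_\varepsilon\|_{L^2}^2=\tau|\omega|N_\varepsilon(\tau)^2,\qquad\|u^*_\varepsilon\|_{L^2}^2=\tau^*_\varepsilon(M)|\omega|M^2.
\]
These norms converge to the norms of the limits, so the convergence is strong in $L^2$. The controls are uniformly bounded and supported in a fixed set of finite measure. Hence they converge in every $L^p$ with $p<\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AE} G.~Alessandrini and L.~Escauriaza. Null-controllability of one-dimensional parabolic equations. {\em ESAIM COCV}, 14:284--293, 2008.

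\bibitem{AKS} S.~Armstrong, T.~Kuusi, and C.~Smart. Large-scale analyticity and unique continuation for periodic elliptic equations. {\em Comm. Pure Appl. Math.}, 76:73--113, 2023.

\bibitem{BT} J.~A. B\'arcena-Petisco and M.~Tucsnak. On the homogenization of norm and time optimal controls for parabolic equations with oscillating coefficients. arXiv:2609.14622, 2026.

\bibitem{CW} C.~I. C\^arstea and J.-N. Wang. Propagation of smallness for an elliptic PDE with piecewise Lipschitz coefficients. {\em J. Differential Equations}, 268:7609--7628, 2020.

\bibitem{Cat} D.~Catlin. Subelliptic estimates for the $\overline\partial$-Neumann problem on pseudoconvex domains. {\em Ann. of Math.}, 126:131--191, 1987.

\bibitem{CS} W.~Craig and B.~Simon. Log H\"older continuity of the integrated density of states for stochastic Jacobi matrices. {\em Comm. Math. Phys.}, 90:207--218, 1983.

\bibitem{Dav} E.~B. Davies. {\em Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.

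\bibitem{DOP} A.~Doubova, A.~Osses, and J.-P. Puel. Exact controllability to trajectories for semilinear heat equations with discontinuous diffusion coefficients. {\em ESAIM COCV}, 8:621--661, 2002.

\bibitem{Fil} N.~Filonov. Second-order elliptic equation of divergence form having a compactly supported solution. {\em J. Math. Sci.}, 106:3078--3086, 2001.

\bibitem{Fr} L.~Friedlander. On the spectrum of a class of second order periodic elliptic differential operators. {\em Comm. Math. Phys.}, 229:49--55, 2002.

\bibitem{GWW} J.~Geng, S.~Wang, and W.~Wang. Uniform boundary observability for periodic waves, I: up to the $\varepsilon^{-1}$ eigenvalue scale. arXiv:2610.33547, 2026.

\bibitem{JKO} V.~V. Jikov, S.~M. Kozlov, and O.~A. Oleinik. {\em Homogenization of Differential Operators and Integral Functionals}. Springer, 1994.

\bibitem{KZ} C.~Kenig and J.~Zhu. Propagation of smallness in elliptic periodic homogenization. {\em SIAM J. Math. Anal.}, 53:111--132, 2021.

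\bibitem{Ku} P.~Kuchment. An overview of periodic elliptic operators. {\em Bull. Amer. Math. Soc.}, 53:343--414, 2016.

\bibitem{LRL} J.~Le Rousseau and N.~Lerner. Carleman estimates for anisotropic elliptic operators with jumps at an interface. {\em Anal. PDE}, 6:1601--1648, 2013.

\bibitem{LRR} J.~Le Rousseau and L.~Robbiano. Carleman estimate for elliptic operators with coefficients with jumps at an interface in arbitrary dimension and application to the null controllability of linear parabolic equations. {\em Arch. Ration. Mech. Anal.}, 195:953--990, 2010.

\bibitem{LR} G.~Lebeau and L.~Robbiano. Contr\^ole exact de l'\'equation de la chaleur. {\em Comm. Partial Differential Equations}, 20:335--356, 1995.

\bibitem{LS} F.~Lin and Z.~Shen. Uniform boundary controllability and homogenization of wave equations. {\em J. Eur. Math. Soc.}, 24:3031--3053, 2022.

\bibitem{LZ} A.~L\'opez and E.~Zuazua. Uniform null-controllability for the one-dimensional heat equation with rapidly oscillating periodic density. {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 19:543--580, 2002.

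\bibitem{Mil} L.~Miller. A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. {\em Discrete Contin. Dyn. Syst. Ser. B}, 14:1465--1485, 2010.

\bibitem{Sik} A.~Sikora. Riesz transform, Gaussian bounds and the method of wave equation. {\em Math. Z.}, 247:643--662, 2004.

\bibitem{Th} L.~E. Thomas. Time dependent approach to scattering from impurities in a crystal. {\em Comm. Math. Phys.}, 33:335--343, 1973.

\bibitem{TWW} M.~Tucsnak, G.~Wang, and C.-T. Wu. Perturbations of time optimal control problems for a class of abstract parabolic systems. {\em SIAM J. Control Optim.}, 54:2965--2991, 2016.

\bibitem{WWXZ} G.~Wang, L.~Wang, Y.~Xu, and Y.~Zhang. {\em Time Optimal Control of Evolution Equations}. Birkh\"auser, 2018.

\end{thebibliography}
\end{document}
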